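# The Minimax Borda Regret of Generalized Linear Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandits model learning from pairwise comparisons, and the Borda score defines a best item even when preferences are cyclic. For $K$ items with $d$-dimensional pair features, Wu et al. (2023) proved a Borda regret lower bound $\Omega((dT)^{2/3})$ and an upper bound $\tilde O(\kappa^{-1}(dT)^{2/3})$, where $\kappa$ is the smallest slope of the link. We close this gap. Consider links with slope in $[\kappa,L]$ and second derivative bounded by $M$. When $K\ge2^d$ and $d\gtrsim\log(eL/\kappa)$, we show that the minimax regret is, up to universal constants,
$$\min\Big\{T,\ (LdT/\kappa)^{2/3},\ (dT)^{2/3}+\kappa^{-1}d\sqrt{MT}\Big\}.$$
We also determine the rate for every smaller $K$, up to logarithms of $d$ and $L/\kappa$. Our algorithm inverts the link on $O(d)$ pairs and reduces the resulting bias by multilevel sampling. It needs neither an eigenvalue assumption nor a lower bound on $T$.

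## 1 Introduction

In many online learning tasks, users can say which of two options they prefer more reliably than they can score either one. Dueling bandits (Yue et al., 2012) formalize this feedback. Since preferences need not be transitive, a natural target is the *Borda winner*, the item most likely to beat a uniformly random opponent. Without side information, the regret against this item is of order $K^{1/3}T^{2/3}$, up to logarithms (Saha et al., 2021).

To handle many items, Wu et al. (2023) introduced generalized linear dueling bandits. To our knowledge, their bounds remain the best for this model. Their main upper bound is $O(\kappa^{-1}(dT)^{2/3}\sqrt{\log T})$, and their lower bound is $\Omega((dT)^{2/3})$ for exponentially many items. For fewer items they obtain $O(\kappa^{-1}(d\log (KT))^{1/3}T^{2/3})$, provided that $T\gtrsim\kappa^{-6}\lambda_0^{-3/2}d^{5/2}$. Here $\lambda_0$ lower bounds the eigenvalues of the features' second-moment matrix. That matrix has trace at most one, so the proviso implies $T\gtrsim\kappa^{-6}d^4$.

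These results leave open whether the factor $\kappa^{-1}$, the logarithm of $T$, and the long horizon are necessary. We make the following contributions.

- We give an algorithm with regret $O((dT)^{2/3}+\kappa^{-1}d\sqrt{MT})$. The leading term has no logarithm and does not depend on the link.
- We show that the second term is necessary until it reaches $\min\{T,(LdT/\kappa)^{2/3}\}$, a bound attained by a simpler algorithm.
- For $d\le K\le2^d$, we identify the leading term as $(d\log(eK/d))^{1/3}T^{2/3}$. For polynomially many items and bounded $M$, it dominates once $T=\tilde\Omega((1+\kappa^{-6})d)$, in place of $\kappa^{-6}d^4$.

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $c,C,O,\Omega,\Theta$ involve only positive universal constants, and $c,C$ may change between occurrences. A tilde also hides logarithms.

## 2 Related Work

**Linear and Generalized Linear Bandits.** The factor $\kappa^{-1}$ goes back to Filippi et al. (2010) and Li et al. (2017). For the logistic link, Faury et al. (2020) and Abeille et al. (2021) moved it to a lower-order term using self-concordance. Liu et al. (2026) obtained the optimal leading term of logistic simple regret, up to logarithms. We do not assume self-concordance, and we also match the second term.

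For linear pure exploration, Maiti et al. (2026) proved an $O(d\log(K/d)/\varepsilon^2)$ sample bound by reducing to $d$ candidate arms. We borrow that idea. They also give lower bounds for products of multi-armed bandits, which our products of codes refine.

**Dueling Bandits.** Saha et al. (2021) introduced the division into good and bad items that forces $T^{2/3}$ regret. Wu et al. (2023) added features to it, and we use their embedding.

**Tools.** Multilevel estimation is due to Heinrich (2001) and Giles (2008). Rhee and Glynn (2015) and Blanchet and Glynn (2015) developed randomized versions for removing bias. We combine it with volumetric spanners (Hazan and Karnin, 2016), the median trick, and a classical one-step correction. Our lower bounds use the incoherent vectors of DeVore (2007). The idea that a flat part of a link can hide good arms appears in work on nonlinear bandits (Dong et al., 2021; Rajaraman et al., 2024).

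## 3 Backgrounds and Preliminaries

### 3.1 Problem Setting

Let $K\ge3$ and $d\ge2$. Each pair $x=(i,j)$ has a known feature $\phi_x\in\mathbb R^d$, with $\|\phi_x\|\le1$ and $\phi_{i,j}=-\phi_{j,i}$. The known increasing link $\mu$ satisfies $\mu(z)+\mu(-z)=1$. For an unknown $\theta^*$, set
$$z_x=\phi_x^\top\theta^*,\qquad p_x=\mu(z_x)\in[0,1].$$
In round $t$, the agent queries a pair $(i_t,j_t)$ and sees a fresh Bernoulli variable with mean $p_{i_t,j_t}$. The Borda score is $B(i)=K^{-1}\sum_jp_{i,j}$, with maximizer $i^*$, and
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(2B(i^*)-B(i_t)-B(j_t)\big).$$

### 3.2 Assumptions

**Assumption 3.1.** The agent knows a number $S\ge\max_x|z_x|$. On $[-S,S]$, the link is twice differentiable, $0<\kappa\le\dot\mu\le L$, and $|\ddot\mu|\le M$.

Appendix A removes the need to know $S$. Let $R^*$ be the minimax expected regret over $\theta^*$, maximized over all features, links and $S$ that satisfy Assumption 3.1 with the given $K,d,T,\kappa,L,M$.

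Write $\rho=L/\kappa$, $\beta=M/\kappa^2$ and $D=\min\{d,K\}$, and define
$$\Psi=D\min\{D,\log(eK/D)\},\qquad \Psi_+=D\min\{D,\log(eK)\log^2(eD)\}.$$
Then $\Psi\le K$ and $\Psi\le\Psi_+\le\min\{d^2,\Psi\log^3(ed)\}$. Moreover, $\Psi=K$ if $K\le d$, and $\Psi\ge d^2/2$ if $K\ge2^d$.

## 4 The Hardness Result

Our instances have $K_0=\lceil K/2\rceil$ good items, and the rest are bad. Fix an arm set $\mathcal A\subset\mathbb R^{d-1}$ with $|\mathcal A|\le K_0$. Label each good item $i$ with an arm $a(i)$, using every arm at least once.

For good $i$ and bad $j$, let $\phi_{i,j}=-\phi_{j,i}$ be $(a(i),1)$ times a common normalizing constant. All other features are zero. By choosing $\theta^*$, we can make a good item with label $a$ beat every bad item with probability
$$f(a)=\mu(z+\langle a,w\rangle),\tag{1}$$
for any $z$ and $w$. We always keep $f\in[5/8,7/8]$. Every informative duel then includes a bad item and costs constant regret.

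**Theorem 4.1.** Let $\mu$ be a differentiable link. Suppose there is an interval $I$ with $\mu(I)=[5/8,7/8]$ and $\sup_I\dot\mu\le3\inf_I\dot\mu$. For all $K,d,T$, there are features on which every algorithm has, for some $\theta^*$, expected regret
$$\Omega\big(\min\{T,\Psi^{1/3}T^{2/3}\}\big).$$

Linear links and the logistic link satisfy this condition. The next theorem gives the price of curvature.

**Theorem 4.2.** There are universal constants $C_0,C_1$ such that, if $d\ge C_0\log(e\rho)$, then
$$R^*\ge\frac{c\,\Gamma}{\Lambda},\qquad\Gamma:=\min\Big\{T,\ K^{1/3}T^{2/3},\ (\rho^2\Psi)^{1/3}T^{2/3},\ \sqrt{\beta\Psi T}\Big\}.$$
Here $\Lambda=1$ if $K\ge(e\rho d)^{C_1}$, which holds in particular for $K\ge2^d$. Otherwise $\Lambda=\log(e\rho d)$.

The link in the proof has slope $\kappa$ until it reaches $3/4$, and then bends upward. Only a tiny fraction of the arms lie beyond the bend. The agent must locate them from the weak signal in the flat region, while the steep region determines the loss from missing them. Both proofs are in Appendix B.

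## 5 Stochastic Contextual Dueling Bandit

### 5.1 Algorithm Description

Assume $K>d$ for now. Outside $[-S,S]$, replace $\mu$ by its tangent lines at the endpoints. This changes no $p_x$. On all of $\mathbb R$, the derivative now lies in $[\kappa,L]$ and is $M$-Lipschitz. Let $h=\mu^{-1}$.

Let $N=2^J$ be the smallest power of two with $N\ge2d$. A *spanner* for vectors $(\psi_x)$ in $\mathbb R^d$ consists of pairs $x_1,\dots,x_N$, possibly repeated, and coefficients $\alpha_x\in\mathbb R^N$ such that
$$\psi_x=\sum_{s=1}^N\alpha_{x,s}\psi_{x_s},\qquad\|\alpha_x\|\le1\quad\text{for every }x.$$
One always exists (Lemma C.1).

A spanner for $(\phi_x)$ gives $z_x=\sum_s\alpha_{x,s}h(p_{x_s})$, so it is natural to plug in empirical frequencies. However, the bias of each term can be as large as its standard deviation. The $N$ biases can then add up and cost a factor $\sqrt d$. Algorithm 1 estimates the total bias by querying smaller and smaller random sets of pairs more and more often.

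> **Algorithm 1: ML-Est**
>
> **Input:** a spanner, functions $G_1,\dots,G_N:[0,1]\to\mathbb R$, and a budget $n\ge\Psi_+$.
>
> **Output:** estimates $\hat y_x$ of $y_x=\sum_s\alpha_{x,s}G_s(p_{x_s})$ for all $x$.
>
> Each occurrence of $\hat G_s(k)$ below means: query $x_s$ afresh $k$ times and apply $G_s$ to the mean outcome. The same queries serve all $x$.
>
> 1. If $\Psi_+=d^2$, set $n_0=\lceil n/d\rceil$ and return $\hat y_x=\sum_s\alpha_{x,s}\hat G_s(n_0)$.
> 2. Otherwise set $n_0=\lceil Jn/\Psi_+\rceil$. Draw independent uniform indices $s(l,r)\in[N]$ and compute
> $$Y_x=\sum_{s=1}^N\alpha_{x,s}\hat G_s(n_0)+\sum_{l=1}^J2^l\sum_{r=1}^{N/2^l}\alpha_{x,s(l,r)}\Big[\hat G_{s(l,r)}(2^ln_0)-\hat G_{s(l,r)}(2^{l-1}n_0)\Big].$$
> 3. Perform Step 2 independently $\ell=2\lceil\log_2K\rceil+1$ times. Return the median value $\hat y_x$ for each $x$.

Algorithm 2 calls this routine twice. The first call estimates the slope at every pair. The second estimates only the departure of the link from its tangent. The linear part is estimated by plain averaging, so $\kappa$ does not enter the leading term.

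> **Algorithm 2: ML-Borda**
>
> **Input:** an integer $n\ge\Psi_+$. The algorithm stops whenever round $T$ is reached.
>
> 1. Run ML-Est on a spanner for $(\phi_x)$, with $G_s=h$. Call the output $\hat z_x$ and set $w_x=\dot\mu(\hat z_x)$.
> 2. Take a spanner $(x_s,\alpha_x)$ for $(w_x\phi_x)$. Run ML-Est on it with $G_s(u)=w_{x_s}h(u)-u$. Call the output $\hat y_x$.
> 3. Query each $x_s$ afresh $\lceil n/d\rceil$ times, obtaining means $\bar p_s$. Set
> $$\hat p_x=\mu(\hat z_x)-w_x\hat z_x+\hat y_x+\sum_s\alpha_{x,s}\bar p_s .$$
> Let $H$ contain the $d$ items with the largest $\hat B(i)=K^{-1}\sum_j\hat p_{i,j}$.
> 4. Run the bandit algorithm MOSS on $H$ for $n$ rounds. To pull $i$, duel it against a uniformly random item of $[K]$.
> 5. Let $\hat i$ be the item pulled in a uniformly random round of Step 4. Query $(\hat i,\hat i)$ in all remaining rounds.

If $K\le d$, we run only Steps 4 and 5, with $H=[K]$.

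### 5.2 A Matching Regret Upper Bound

**Theorem 5.1.** Suppose Assumption 3.1 holds. For all $K,d,T$, Algorithm 2 with $n=\lceil\Psi^{1/3}T^{2/3}+\sqrt{\beta\Psi_+T}+\Psi_+\rceil$ satisfies
$$\mathbb E[\mathrm{Regret}(T)]=O\Big(\Psi^{1/3}T^{2/3}+\sqrt{\beta\Psi_+T}+\Psi_+\Big).$$
Two simpler variants attain $O((\rho^2\Psi_+)^{1/3}T^{2/3})$ and $O(K^{1/3}T^{2/3})$, respectively.

Since $\Psi_+\le d^2$ and regret never exceeds $2T$, the first bound implies regret $O((dT)^{2/3}+\kappa^{-1}d\sqrt{MT})$. Together with Section 4, the theorem determines the minimax rate.

**Corollary 5.2.** Suppose $d\ge C_0\log(e\rho)$, and let
$$\Phi=\min\Big\{T,\ K^{1/3}T^{2/3},\ (\rho^2\Psi)^{1/3}T^{2/3},\ \Psi^{1/3}T^{2/3}+\sqrt{\beta\Psi T}\Big\}.$$
For all $K$ and $T$,
$$\frac{c\,\Phi}{\log(e\rho d)}\le R^*\le C\,\Phi\log^{3/2}(ed).$$
If $K\ge2^d$, then
$$R^*=\Theta\Big(\min\Big\{T,\ (LdT/\kappa)^{2/3},\ (dT)^{2/3}+\kappa^{-1}d\sqrt{MT}\Big\}\Big).$$

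**Remark 5.3 (Regret for Fewer Arms).** The first term of Theorem 5.1 dominates whenever $T\ge(1+\beta)^3\Psi\log^9(ed)$. By Theorem 4.1, we then have $R^*=\Theta(\Psi^{1/3}T^{2/3})$ for every $K$ and $d$, with no condition on $\rho$.

## 6 Conclusion and Future Work

We determined how the minimax Borda regret depends on the number of items, the dimension, and the slope and curvature of the link. Three questions remain. Logarithmic gaps persist when $K<2^d$ and the horizon is short. Theorem 4.2 does not cover $d\ll\log\rho$. Finally, its link is tailored to the problem parameters, so a particular link such as the logistic one may admit a smaller second term.

## A Additional Results and Discussion

The algorithm of Wu et al. (2023) does not know $S$. Let $S^*=\max_x|z_x|$, and suppose that the derivative bounds of Assumption 3.1 hold on $[-S^*-1,S^*+1]$. Their assumptions imply this, because $S^*\le\|\theta^*\|$.

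**Proposition A.1.** Under this condition, an algorithm that knows only $\mu$, $T$ and the features attains the first bound of Theorem 5.1 plus $O(\kappa^{-2}d^2\log(dT))$.

After capping at $2T$, the extra term is $O(\kappa^{-1}d\sqrt{T\log(dT)})$. Our improvement of their expected regret bound therefore needs no additional information.

*Proof.* We may assume $K>d$. Take a spanner for $(\phi_x)$. For $k=1,2,4,\dots$, query each $x_s$ afresh $k$ times, obtaining means $\bar p_s$, and set
$$I_s=\{z:|\mu(z)-\bar p_s|\le\zeta\},\qquad\zeta=\sqrt{\log(2NT^2)/(2k)}.$$
Stop once every $I_s$ is nonempty and has length at most $N^{-1/2}$. With $u_s$ the midpoint of $I_s$, set $S=\frac12+\max_x|\sum_s\alpha_{x,s}u_s|$.

By Hoeffding's inequality, with probability at least $1-1/T$ we have $z_{x_s}\in I_s$ for every $s$ in every epoch. Work on this event. Cauchy–Schwarz gives $|\sum_s\alpha_{x,s}u_s-z_x|\le1/2$, so $S\in[S^*,S^*+1]$.

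If $2\zeta<\kappa$, then $I_s$ lies within $2\zeta/\kappa$ of $z_{x_s}$. The procedure thus stops once $4\zeta/\kappa\le N^{-1/2}$, which takes $O(d+\kappa^{-2}d^2\log(dT))$ rounds. Now run Algorithm 2 with the best derivative bounds on $[-S,S]$. These are no worse than $\kappa,L,M$. The failure event adds at most $2$ to the expected regret. ∎

## B Omitted Proof in Section 4

A *search procedure* adaptively selects arms $a\in\mathcal A$, observes Bernoulli$(f(a))$ samples, and outputs an arm. Fix $\varepsilon\le1/8$. A prior on functions of the form (1) is *$\varepsilon$-hard* if every procedure using at most $\varepsilon T$ samples outputs an arm with $f(a)\le\max f-\varepsilon$ with probability at least $1/4$.

For $u,u'\in[5/8,7/8]$, we will use
$$\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(u'))\le\chi^2(\mathrm{Ber}(u)\|\mathrm{Ber}(u'))\le10(u-u')^2.\tag{2}$$

**Lemma B.1.** Under an $\varepsilon$-hard prior, every dueling algorithm has average expected regret $R\ge\varepsilon T/192$.

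*Proof.* Let $\omega\ge1/3$ be the fraction of bad items. A good item has score $\frac12+\omega(f(a(i))-\frac12)$, and a bad item has score at most $\frac12$. Every bad item therefore has Borda gap at least $1/24$. The expected number of good–bad duels is thus at most $24R$.

Simulate the algorithm, answering good–bad duels by samples and all other duels by fair coins. Abort, with an arbitrary output, if it requests more than $\varepsilon T$ samples. Otherwise output $a(i_t)$ for a uniform $t\in[T]$, or any arm if $i_t$ is bad.

The output is $\varepsilon$-suboptimal only if we abort or $i_t$ has Borda gap at least $\varepsilon/3$. Markov's inequality gives $\frac14\le\frac{24R}{\varepsilon T}+\frac{3R}{\varepsilon T}$, which implies the claim. ∎

### B.1 Products of Codes

Let $b\ge b_0:=2^{32}$ be a power of two. Following DeVore (2007), map each polynomial of degree at most three over $\mathbb F_b$ to the normalized indicator of its graph. This gives $b^4$ unit vectors in $\mathbb R^{b^2}$ with pairwise inner products in $[0,3/b]$.

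Let $U$ consist of $q$ of these vectors, where $64b^2\le q\le b^4$. For $a,v\in\mathcal A=U^m$, define
$$A(a,v)=\frac1m\sum_{l=1}^m\langle a^l,v^l\rangle,\qquad\Psi_0=m^2b^2\log(q/b^2).$$

**Lemma B.2.** If $D\ge D_0:=128b_0^2$, we can choose $b,q,m$ with $mb^2\le d-1$, $q^m\le K_0$ and $\Psi_0\ge c\Psi$. If also $K\ge d^2$, this choice has $q=b^4$ and $m\log q\ge c_1\min\{d,\log K\}$ for a universal $c_1>0$.

*Proof.* Let $b_1$ be the largest power of two with $b_1^2\le D/128$. Then $b_1\ge b_0$ and $b_1^2>D/512$.

If $K_0<b_1^4$, take $(b,q,m)=(b_1,K_0,1)$. Then $q\ge64b^2$ and $\Psi_0\ge(D/512)\log(64K/D)$. This case cannot occur when $K\ge d^2$.

Otherwise, let $b$ be the smallest power of two in $[b_0,b_1]$ such that $b^{4m}\le K_0$ for $m=(b_1/b)^2$. Set $q=b^4$. If $b=b_0$, then $m\ge D/(512b_0^2)$. If $b>b_0$, minimality gives $(b/2)^{16m}>K_0$. In both cases $m\log q\ge c_1\min\{D,\log K\}$, and so $\Psi_0=\frac12b_1^2m\log q\ge c\Psi$. ∎

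**Lemma B.3.** Let $F:[0,1]\to[5/8,7/8]$ be $\Delta$-Lipschitz. Draw $v$ uniformly from $U^m$ and set $f(a)=F(A(a,v))$. Consider a procedure that uses at most $n$ samples, where $n\Delta^2\le\Psi_0/6400$. Let $\hat a$ be its output and $Y$ its transcript, including its internal randomness. Then:

1. $\mathbb P(\hat a^l=v^l)\le1/2$ for every $l$.
2. If $q=b^4$, then $I(v;Y)\le(m\log q)/32$.

*Proof.* Fix $l$ and the other blocks $v^{-l}$. Let $P_u$ be the law of $Y$ when $v^l=u$, for $u\in U\cup\{0\}$. For $u\in U$, let $\mathcal E_u$ be the event that $\hat a^l=u$ or that more than $n/b^2$ sampled arms have $l$-th block $u$. At most $b^2+1$ of these events occur together.

Stop the transcript just before the feedback of the sample that makes this count exceed $n/b^2$. If there is no such sample, keep the whole transcript. The stopped transcript determines $\mathcal E_u$. Let $Z_u$ be its likelihood ratio under $P_u$ against $P_0$.

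Along the stopped transcript, $\sum_t\langle a_t^l,u\rangle^2\le n/b^2+9n/b^2$. The two means at step $t$ differ by some $\delta_t$ with $|\delta_t|\le(\Delta/m)\langle a_t^l,u\rangle$. By (2), the squared likelihood ratio multiplied by $\exp(-10\sum_t\delta_t^2)$ is a $P_0$-supermartingale. Hence
$$\mathbb E_0Z_u^2\le\exp\Big(\frac{100n\Delta^2}{m^2b^2}\Big)\le(q/b^2)^{1/64}.$$
Cauchy–Schwarz now gives
$$\frac1q\sum_{u\in U}P_u(\mathcal E_u)\le\sqrt{(q/b^2)^{1/64}\,\frac{b^2+1}{q}}\le\sqrt2\,(q/b^2)^{-1/4}\le\frac12.\tag{3}$$
This proves the first claim.

For the second, let $Q=\frac12P_0+\frac1{2q}\sum_{u\in U}P_u$. We always have $dP_u/dQ\le2q$. Outside $\mathcal E_u$, we also have $dP_u/dQ\le2Z_u$. By Jensen's inequality and $\mathbb E_uZ_u=\mathbb E_0Z_u^2$,
$$\mathrm{KL}(P_u\|Q)\le\log2+P_u(\mathcal E_u)\log q+\log(1+\mathbb E_0Z_u^2).$$
Mutual information is at most the average divergence to any fixed law. Using (3) and $q=b^4\ge2^{128}$, we get
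$$I(v^l;Y\mid v^{-l})\le\log4+\Big(\sqrt{2/b}+\frac1{128}\Big)\log q\le\frac{\log q}{32}.$$
Finally, the blocks are independent, so
$$I(v;Y)=\sum_lI(v^l;Y\mid v^{<l})\le\sum_lI(v^l;Y\mid v^{-l}).\qquad∎$$

### B.2 Proof of Theorem 4.1

Let $\mu(z_0)=3/4$ and $\nu=\sup_I\dot\mu$. Then $I$ contains every point within $1/(8\nu)$ of $z_0$. For a small universal $c_2\le1/8$, set
$$\Delta=c_2\min\{1,(\Psi/T)^{1/3}\},\qquad\varepsilon=\Delta/18,\qquad n=\varepsilon T.$$
Then $n\Delta^2\le c_2^3\Psi$. By Lemma B.1, it suffices to find an $\varepsilon$-hard prior.

Suppose $D\ge D_0$. Apply Lemmas B.2 and B.3 with $F(u)=\mu(z_0+\Delta u/\nu)$. The expected fraction of wrong output blocks is at least $1/2$. With probability at least $1/4$, this fraction is therefore at least $1/3$. In that event $1-A(\hat a,v)\ge1/6$. Since $F'\ge\Delta/3$, the output has gap at least $\varepsilon$.

Suppose $D<D_0$, so that $\Psi\le D_0^2$. Take $\mathcal A=\{\pm1\}$ and $f(a)=\mu(z_0+\Delta av/\nu)$, with $v$ a uniform sign. By (2), the two transcript laws have divergence at most $40n\Delta^2\le1/2$. By Pinsker's inequality, the output is wrong with probability at least $1/4$. Its gap is then at least $2\Delta/3$. ∎

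### B.3 Proof of Theorem 4.2

Write $\lambda=\log(e\rho d)$ and set $C_1=\max\{2,16/c_1\}$. Choose $C_0$ so large that the hypothesis implies $d\ge D_0$ and $d-1\ge16C_1\lambda$. In particular, $2^d\ge(e\rho d)^{C_1}$.

If $\rho<2$ or $\Gamma<\Psi^{1/3}T^{2/3}$, then $\Gamma\le2\min\{T,\Psi^{1/3}T^{2/3}\}$. Theorem 4.1 with the link $\frac12+\kappa z$ then suffices. Assume otherwise. Then $\beta>0$, and $\Gamma\ge\Psi$ because $T\ge\Gamma$.

**Parameters.** For a small universal $c_3$, let
$$\varepsilon=\frac{c_3\Gamma}{\Lambda T},\qquad n=\varepsilon T,\qquad\delta=\max\Big\{\frac{4\varepsilon}\rho,\sqrt{\frac{3\varepsilon}\beta}\Big\}.$$
The definition of $\Gamma$ and the inequality $\Gamma\ge\Psi$ give
$$n\delta^2\le3c_3^2\Psi/\Lambda^2,\qquad n\varepsilon^2\le c_3^3\min\{K,\rho^2\Psi\},\qquad\delta^2\le3c_3.\tag{4}$$
We take $c_3$ small enough that $\delta,\varepsilon\le1/24$.

**The link.** Let $g(t)$ equal $0$ for $t\le0$, $2t^3-t^4$ on $[0,1]$, and $2t-1$ for $t\ge1$. This function is $C^2$, with $0\le g'\le2$ and $|g''|\le3$. Define
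$$\mu(z)=\frac12+\kappa z+\operatorname{sign}(z)\,\varepsilon\,g\Big(\frac{\kappa|z|-1/4}{\delta}\Big).$$
On all of $\mathbb R$, we have $\kappa\le\dot\mu\le\kappa(1+2\varepsilon/\delta)\le L$ and $|\ddot\mu|\le3\varepsilon\kappa^2/\delta^2\le M$.

Let $t(a)\in[-3,1]$ be affine in $a$. Evaluating $\mu$ at $(1/4+\delta t(a))/\kappa$ gives a function of the form (1):
$$f(a)=\tfrac34+\delta t(a)+\varepsilon g(t(a))\in[5/8,7/8].\tag{5}$$
In both cases below, a uniformly random arm $v$ has $t(v)=1$. Every arm with $t(a)\le0$ then has gap at least $\varepsilon$. We show that the prior is $\varepsilon$-hard, which proves the theorem by Lemma B.1.

**Case 1: $K\ge(e\rho d)^{C_1}$.** Lemma B.2 gives $\mathcal A=U^m$ with $q=b^4$ and $m\log q\ge16\lambda$. Set $t(a)=4A(a,v)-3$, and call $a$ a *hit* if $t(a)>0$. A hit agrees with $v$ in more than half of its blocks. A fixed arm is therefore a hit with probability at most $2^mq^{-m/2}$.

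Let $h_0=1/(80\varepsilon^2)$. Let $\mathcal E$ be the event that the output is a hit or that more than $h_0$ samples are hits. By (4),
$$n/h_0+1\le\rho^2d^2+1\le e^{2\lambda}\le q^{m/8}.$$
If $v$ were independent of the transcript, Markov's inequality would bound the probability of $\mathcal E$ by $q^{m/8}2^mq^{-m/2}\le q^{-m/4}$.

First consider the reference model obtained by deleting the term $\varepsilon g$ from (5). By (4), Lemma B.3 applies to it with $\Delta=4\delta$. Apply data processing to the indicator of $\mathcal E$, comparing the joint law of $(v,Y)$ with the product of its marginals. This gives
$$\mathbb P_{\rm ref}(\mathcal E)\le\frac{I(v;Y)+\log2}{(m\log q)/4}\le\frac14.$$

Now fix $v$, and stop just before the feedback of hit number $\lfloor h_0\rfloor+1$, if there is one. The stopped transcript determines $\mathcal E$. The true and reference means differ only on hits, and there by at most $\varepsilon$. By (2), the stopped laws have divergence at most $10h_0\varepsilon^2=1/8$, and hence total variation distance at most $1/4$.

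Thus $\mathbb P(\mathcal E)\le1/2$ in the true model. With probability at least $1/2$, the output is not a hit.

**Case 2: $K<(e\rho d)^{C_1}$.** Let $\eta^2=4\log K/(d-1)\le1/4$. There are $K_0$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products have absolute value at most $\eta$. Indeed, by Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability. Take them as $\mathcal A$, and set $t(a)=2\langle a,v\rangle-1$.

Let $P_v$ be the transcript law under (5), and let $P_0$ be the law when all means equal $\frac34-\delta$. The means differ by at most $2\delta\eta$ when $a\ne v$, and by $2\delta+\varepsilon$ when $a=v$. Therefore
$$\frac1{K_0}\sum_v\mathrm{KL}(P_0\|P_v)\le10n\Big(4\delta^2\eta^2+\frac{(2\delta+\varepsilon)^2}{K_0}\Big)\le\frac18.$$
The last inequality holds for small $c_3$ by (4), because $\Psi\le\min\{K,d\log(eK)\}$ and $\log K\le C_1\Lambda$. By Pinsker's inequality, the output equals $v$ with probability at most $1/K_0+1/4\le3/4$. ∎

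## C Omitted Proof in Section 5

The first lemma is known. We include the exchange argument of Madan et al. (2019) and Bhaskara et al. (2023) for completeness.

**Lemma C.1.** Every finite family in $\mathbb R^d$ has a spanner of size $N$.

*Proof.* Work in the span of the family, of dimension $r\le d$. Choose $x_1,\dots,x_N$ to maximize $\det V$, where $V=\sum_s\psi_{x_s}\psi_{x_s}^\top$. Set $\alpha_{x,s}=\psi_{x_s}^\top V^{-1}\psi_x$. These coefficients represent $\psi_x$, and $\|\alpha_x\|^2=\psi_x^\top V^{-1}\psi_x=:l_x$.

Replacing $x_s$ by $x$ multiplies the determinant by $(1-l_{x_s})(1+l_x)+\alpha_{x,s}^2$, which must be at most one. Summing over $s$ gives $(N-r)(1+l_x)+l_x\le N$. Hence $l_x\le r/(N-r+1)\le1$. ∎

**Lemma C.2.** Suppose that $\mathbb E(\hat G_s(k)-G_s(p_{x_s}))^2\le\sigma^2/k$ for all $s$ and all integers $k\ge n/\Psi_+$. Then ML-Est uses $O(n)$ queries, and
$$\mathbb E\max_x(\hat y_x-y_x)^2\le C\sigma^2\Psi_+/n.$$

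*Proof.* Both branches have $n_0\ge n/\Psi_+$. The first uses $Nn_0=O(n)$ queries. By Cauchy–Schwarz, its largest squared error is at most $\sum_s(\hat G_s(n_0)-G_s(p_{x_s}))^2$. This has expectation at most $N\sigma^2/n_0\le4\sigma^2d^2/n$.

The second branch uses $O(\ell JNn_0)=O(\ell J^2dn/\Psi_+)=O(n)$ queries. The expectations of the levels telescope, so
$$\mathbb EY_x=\sum_s\alpha_{x,s}\,\mathbb E\hat G_s(Nn_0).$$
By Cauchy–Schwarz, the squared bias is at most $N\cdot\sigma^2/(Nn_0)=\sigma^2/n_0$.

The first sum in $Y_x$ has variance at most $\sigma^2/n_0$. Given its index, each bracket at level $l$ has second moment at most $6\sigma^2/(2^ln_0)$. The summands are independent, so level $l$ has variance at most
$$4^l\cdot\frac N{2^l}\cdot\frac{\|\alpha_x\|^2}N\cdot\frac{6\sigma^2}{2^ln_0}\le\frac{6\sigma^2}{n_0}.$$
Thus $\mathbb E(Y_x-y_x)^2\le\sigma_0^2:=(6J+2)\sigma^2/n_0\le8\sigma^2\Psi_+/n$.

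If the median errs by more than $t\sigma_0$, then so do at least half of the $\ell$ repetitions. For $t\ge4$, Markov's inequality and a union bound give
$$\mathbb P\Big(\max_x|\hat y_x-y_x|>t\sigma_0\Big)\le K^22^\ell t^{-\ell}\le(4/t)^\ell.$$
Since $\ell\ge3$, integration yields $\mathbb E\max_x(\hat y_x-y_x)^2\le48\sigma_0^2$. ∎

### C.1 Proof of Theorem 5.1

We use one external result. On $k$ stochastic arms with rewards in $[0,1]$, MOSS has expected regret $O(\sqrt{kn})$ over $n$ rounds (Audibert and Bubeck, 2009). Pulling $i$ in Step 4 gives a Bernoulli$(B(i))$ reward, so
$$\mathbb E\Big[\max_{i\in H}B(i)-B(\hat i)\Big]\le C\sqrt{|H|/n}.\tag{6}$$
Running only Steps 4 and 5 with $H=[K]$ therefore costs $O(n+T\sqrt{K/n})$. This settles the case $K\le d$, where $\Psi=K$. With $n=\lceil K^{1/3}T^{2/3}\rceil$, it also gives the last variant for every $K$.

From now on let $K>d$, and put $\tau=\Psi_+/n$. The proof has four parts.

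**The first call.** The function $h$ is $1/\kappa$-Lipschitz, so Lemma C.2 applies with $\sigma^2=1/(4\kappa^2)$. The targets are $\sum_s\alpha_{x,s}h(p_{x_s})=z_x$. Hence $W:=\max_x|\hat z_x-z_x|$ satisfies
$$\mathbb EW^2\le C\tau/\kappa^2.\tag{7}$$

**The second call.** Condition on Step 1, and write $x=x_s$ for a member of the second spanner. Then
$$|G_s'(u)|=\frac{|\dot\mu(\hat z_x)-\dot\mu(h(u))|}{\dot\mu(h(u))}\le\frac M\kappa\Big(W+\frac{|u-p_x|}\kappa\Big).$$
Integrating,
$$|G_s(u)-G_s(p_x)|\le\frac{MW}\kappa|u-p_x|+\frac\beta2(u-p_x)^2.$$
A mean of $k$ independent Bernoulli variables has variance at most $1/(4k)$ and fourth central moment at most $1/k^2$. For $k\ge1/\tau$, the hypothesis of Lemma C.2 therefore holds with
$$\sigma^2=M^2W^2/\kappa^2+\beta^2\tau.$$
By (7), $\mathbb E\sigma^2\le C\beta^2\tau$. Consequently,
$$\mathbb E\max_x|\hat y_x-y_x|\le C\beta\tau.\tag{8}$$

**The error decomposition.** The second spanner gives
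$$w_xz_x=\sum_s\alpha_{x,s}w_{x_s}h(p_{x_s})=y_x+\sum_s\alpha_{x,s}p_{x_s}.$$
Substituting into the definition of $\hat p_x$,
$$\hat p_x-p_x=\big[\mu(\hat z_x)+w_x(z_x-\hat z_x)-\mu(z_x)\big]+(\hat y_x-y_x)+\sum_s\alpha_{x,s}(\bar p_s-p_{x_s}).$$
The bracket is a Taylor remainder of absolute value at most $MW^2/2$. Define
$$X=\frac{MW^2}2+\max_x|\hat y_x-y_x|,\qquad\xi_i=\sum_s\Big(\frac1K\sum_j\alpha_{(i,j),s}\Big)(\bar p_s-p_{x_s}).$$
Then $|\hat B(i)-B(i)-\xi_i|\le X$ for every $i$. By (7) and (8), $\mathbb EX\le C\beta\tau$.

**The shortlist.** If $i^*\notin H$, then $\hat B(i)\ge\hat B(i^*)$ for every $i\in H$. Averaging over $H$ shows that, in all cases,
$$B(i^*)-\max_{i\in H}B(i)\le2X+|\xi_{i^*}|+\Xi,\qquad\Xi:=\frac1d\sum_{i\in H}|\xi_i|.\tag{9}$$

The coefficient vector of each $\xi_i$ has norm at most one. Given Step 1, Hoeffding's lemma shows that $\xi_i$ is sub-Gaussian with variance proxy $d/(4n)$. In particular, $\mathbb E|\xi_{i^*}|\le\sqrt{d/n}$.

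We bound $\Xi$ in two ways. First, Cauchy–Schwarz gives
$$\mathbb E\Xi\le\mathbb E\|(\bar p_s-p_{x_s})_s\|\le\sqrt{Nd/(4n)}\le d/\sqrt n.$$
Second, for $t>0$, Jensen's inequality gives
$$e^{t\mathbb E\Xi}\le\frac1d\sum_{i\in[K]}\mathbb Ee^{t|\xi_i|}\le\frac{2K}d\,e^{t^2d/(8n)}.$$
Optimizing $t$ yields $\mathbb E\Xi\le\sqrt{d\log(2K/d)/(2n)}$. The two bounds together give $\mathbb E\Xi\le\sqrt{\Psi/n}$.

Exploration takes $O(n)$ rounds. By (6) and (9),
$$\mathbb E[\mathrm{Regret}(T)]\le Cn+CT\Big(\sqrt{\frac\Psi n}+\frac{\beta\Psi_+}n\Big).$$
The stated choice of $n$ proves the first bound.

For the remaining variant, run Step 1 and commit to the item maximizing $K^{-1}\sum_j\mu(\hat z_{i,j})$. Its Borda gap is at most $2LW$. By (7), the regret is $O(n+\rho T\sqrt{\Psi_+/n})$. If $T\ge\Psi_+$, take $n=\lceil(\rho^2\Psi_+)^{1/3}T^{2/3}\rceil\ge\Psi_+$. Otherwise the trivial bound $2T$ suffices. ∎

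### C.2 Proof of Corollary 5.2

We have $\Phi\le\min\{T,\Psi^{1/3}T^{2/3}\}+\Gamma$. Theorem 4.1 with the link $\frac12+\kappa z$, together with Theorem 4.2, gives $R^*\ge c\Phi/\Lambda$.

For the upper bound, use the best of the three algorithms in Theorem 5.1 and the trivial bound $2T$. Since $\min\{T,\Psi_+\}\le\Psi_+^{1/3}T^{2/3}$, we obtain
$$R^*\le C\Phi\sqrt{\Psi_+/\Psi}\le C\Phi\log^{3/2}(ed).$$

If $K\ge2^d$, then $\Lambda=1$ and $d^2/2\le\Psi\le\Psi_+\le d^2$. Also $K\ge(e\rho d)^2\ge\rho^2\Psi$, so the term $K^{1/3}T^{2/3}$ can be dropped from $\Phi$. ∎
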